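# The Inverse Problem for Preference-Based Reductions under Eight Argumentation Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference-based reduction uses an ordering of the arguments to turn the attacks of an argumentation framework into defeats. Its inverse problem asks whether some ordering, with ties allowed, produces a given labelling. Zaninotto, Yun, Oren and Vesic showed that this problem is polynomial for the four standard reductions under the complete semantics, and left other semantics open. We classify it for all four reductions under eight semantics. On $n$ arguments it is decidable in time $O(n^2)$ under the complete, stable and grounded semantics. It is NP-complete under CF2 (with self-attacks allowed), and $\Sigma_2^p$-complete under the preferred, semi-stable and stage semantics. Under the ideal semantics it is quadratic for two reductions and $\Sigma_2^p$-complete for the other two. For the complete semantics, we also find one ordering that explains $k$ labellings and respects $p$ known comparisons, or report that none exists, in time $O(kn^2+pn)$.

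## 1 Introduction

Abstract argumentation [Dung 1995] represents a debate as a directed graph of arguments and attacks, and uses a semantics to determine which arguments are justified. A reasoner may also regard some arguments as stronger than others. Preference-based argumentation models this by a *reduction*, which keeps, deletes or reverses attacks according to an ordering of the arguments before the semantics is applied. Four reductions are in common use [Amgoud and Cayrol 2002; Amgoud and Vesic 2014; Kaci et al. 2018].

In preference elicitation we observe the conclusions and seek the ordering. Zaninotto et al. [2026] studied whether a suitable ordering exists when the conclusions are given as a labelling. They proved that, under the complete semantics, the question is polynomial for each reduction. They treat Reductions 1–3 by structural characterisations, and Reduction 4 by an algorithm with a stated bound of $O(n^3)$. Their open directions include the preferred, stable and CF2 semantics, and agreement with preferences that have already been elicited.

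This paper makes two contributions.

1. **A stronger result for the complete semantics.** One algorithm covers all four reductions, $k$ simultaneous labellings and $p$ known comparisons, in time $O(kn^2+pn)$. In particular, the bound for Reduction 4 drops to $O(n^2)$, the size of the adjacency matrix.
2. **A classification under seven further semantics**, including the three named above. It is shown in Table 1.

| Semantics | Reductions 1 and 4 | Reductions 2 and 3 |
|---|---|---|
| complete, stable, grounded | $O(n^2)$ | $O(n^2)$ |
| ideal | $O(n^2)$ | $\Sigma_2^p$-complete |
| CF2 | NP-complete | NP-complete |
| preferred, semi-stable, stage | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |

*Table 1: Deciding whether some ordering, with ties allowed, yields a given labelling. Only the CF2 lower bounds use self-attacks.*

Section 2 recalls the semantics and the reductions. Section 3 proves the results. Section 4 compares them with earlier work, and Section 5 concludes.

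## 2 Background

An *abstract argumentation framework* (AAF) is a pair $\mathcal F=(\mathcal A,\mathcal C)$ with $\mathcal A$ finite and $\mathcal C\subseteq\mathcal A\times\mathcal A$. We put $n=|\mathcal A|$, and write $a\to b$ for an attack and $a\leftrightarrow b$ for a mutual attack. For $S\subseteq\mathcal A$, the induced subframework is $\mathcal F[S]$, the set of arguments attacked by $S$ is $S^+$, and the *range* of $S$ is $S\cup S^+$.

The set $S$ is *conflict-free* if $S\cap S^+=\emptyset$. It *defends* $a$ if all attackers of $a$ lie in $S^+$. It is *admissible* if it is conflict-free and defends all its members.

**Definition 1 (Semantics; see Baroni et al. [2011]).** A set $E\subseteq\mathcal A$ is an extension that is

- *complete* if it is admissible and contains every argument it defends;
- *grounded* if it is the least complete extension;
- *stable* if it is conflict-free and has range $\mathcal A$;
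- *preferred* if it is an inclusion-maximal admissible set;
- *semi-stable* if it is admissible, with inclusion-maximal range among admissible sets;
- *stage* if it is conflict-free, with inclusion-maximal range among conflict-free sets;
- *ideal* if it is the largest admissible set contained in every preferred extension.

If $\mathcal F$ is empty or strongly connected, its *CF2* extensions are its maximal conflict-free sets. Otherwise, $E$ is a CF2 extension if, for every strongly connected component $K$, the set $E\cap K$ is a CF2 extension of $\mathcal F[K\setminus(E\setminus K)^+]$.

A *labelling* is a partition $l=(I,O,U)$ of $\mathcal A$ into arguments labelled **in**, **out** and **undec**. It is a $\sigma$-labelling if $I$ is a $\sigma$-extension and $O=I^+$. In particular, $l$ is complete exactly when:

- **(C1)** no attack, in either direction, joins a member of $I$ to a member of $I\cup U$;
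- **(C2)** every member of $O$ has an attacker in $I$;
- **(C3)** every member of $U$ has an attacker in $U$.

We use the following standard facts [Baroni et al. 2011; Dvořák and Dunne 2018]. The grounded extension is obtained from $\emptyset$ by repeatedly adding defended arguments, and can be computed in linear time. The ideal extension is complete. Verifying an extension is in P for CF2, and in coNP for the preferred, semi-stable and stage semantics. The ideal extension can be computed in polynomial time with an NP oracle [Dunne 2009].

We represent preferences by a *ranking* $r:\mathcal A\to\mathbb Q$, where larger values are preferred. A *level* is a nonempty set consisting of all arguments of one rank. Zaninotto et al. use orderings that are total on each connected component and allow ties. The reductions compare only arguments joined by an attack, so the two representations give the same reduced frameworks.

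**Definition 2 (Reductions).** For $i\in\{1,2,3,4\}$, the *reduct* $\mathcal F^i_r$ is an AAF on $\mathcal A$ whose attacks are called *defeats*. The table states when $a$ defeats $b$. The numbering is that of Zaninotto et al.

| Attacks in $\mathcal F$ | $i=1$ | $i=2$ | $i=3$ | $i=4$ |
|---|---|---|---|---|
| $a\to b$ and $b\to a$ (possibly $a=b$) | $r(b)\le r(a)$ | $r(b)\le r(a)$ | $r(b)\le r(a)$ | $r(b)\le r(a)$ |
| only $a\to b$ | $r(b)\le r(a)$ | always | always | $r(b)\le r(a)$ |
| only $b\to a$ | $r(b)<r(a)$ | never | $r(b)<r(a)$ | never |
| neither | never | never | never | never |

Three properties can be read from the table.

- **(P1)** Fix a reduction. If $a$ defeats $b$ under some ranking, it does so whenever $r(a)>r(b)$. If it does so under a ranking with $r(a)<r(b)$, it does so under every ranking.
- **(P2)** Within a level, defeats and attacks coincide. Every attack on a lower argument is a defeat. Under Reductions 1 and 4, no argument defeats a higher one.
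- **(P3)** Under Reductions 1, 2 and 3, two arguments are joined by a defeat exactly when they are joined by an attack.

## 3 Studying the Reductions across Semantics

For a semantics $\sigma$ and a reduction $i$, we consider the decision problem $\mathcal{EX}_i^\sigma$:

> Given an AAF $\mathcal F$ and a labelling $l$, does some ranking $r$ make $l$ a $\sigma$-labelling of $\mathcal F_r^i$?

**Example 1.** Let $\mathcal F$ be $a\leftrightarrow b$, and label both arguments **undec**. A tie makes this labelling complete, grounded and ideal. No ranking makes it preferred, since an argument of maximum rank defends itself.

### 3.1 All four reductions: Complete, stable and grounded semantics

Every condition in Definition 2 that depends on the ranking bounds the rank of the defeated argument from above. This lets us treat the reductions together.

**Definition 3 (Demand).** A *demand* with *head* $a$ is a possibly empty disjunction of distinct atoms. Each atom is either *weak*, of the form $r(a)\le r(b)$, or *strict*, of the form $r(a)<r(b)$. We call $b$ the *target* of the atom.

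The greedy procedure below is familiar from AND/OR scheduling and temporal constraint satisfaction [Möhring et al. 2004; Bodirsky and Kára 2010]. To bound its running time we adapt the degree-doubling technique that Chatterjee and Henzinger [2012] use for Büchi games.

**Proposition 1.** *Consider demands of total size $N$ on $n$ arguments, of which $w$ contain a weak atom. In time $O(N+n(n+w))$ we can find a ranking satisfying them all, or report that none exists.*

*Proof.* We place the arguments in levels from the top down. Let $R$ be the set of unplaced arguments. A demand is *open* if none of its targets has been placed, and *closed* otherwise. A set $T\subseteq R$ is *safe* if every open demand with head in $T$ has a weak atom with target in $T$. While $R\ne\emptyset$, we find a nonempty safe set and make it the next level. If there is none, we reject.

Suppose all arguments are placed. When the head of a demand was placed, the demand had either a target on a higher level or a weak target on the same level. Hence it is satisfied. Conversely, suppose a ranking $r$ satisfies all demands. For any nonempty $R$, the members of $R$ that maximise $r$ form a safe set, so we never reject.

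For the running time, we maintain two pieces of data for each $b\in R$: the number of open demands with head $b$, and a doubly linked list $\Lambda(b)$ of the open demands having $b$ as a weak target, together with its length. Each demand closes at most once, so all updates together take time $O(N+n)$.

Let $B_t=\{b\in R:|\Lambda(b)|\le t\}$. Safe sets are closed under union, and the largest safe subset of $B_t$ can be found in time $O(nt)$ as follows.

1. Scan the lists $\Lambda(b)$ for $b\in B_t$. For each demand encountered, count its weak targets in $B_t$.
2. Discard each $a\in B_t$ that heads an open demand which was not encountered. This is detected by comparing the number of encountered demands with head $a$ to the stored number.
3. For each discarded $b$, decrement the counters of the demands in $\Lambda(b)$. When a counter reaches zero, discard the head of that demand if it is still present.

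No member of a safe subset of $B_t$ is ever discarded, and the remaining set is safe.

In each round we try $t=1,2,4,\dots$ until we find a nonempty safe set or have tried $B_t=R$. The round costs $O(nt)$, where $t$ is the last value tried. Suppose it succeeds with $t>1$. The set found is not contained in $B_{t/2}$, so it contains some $b$ with $|\Lambda(b)|>t/2$. Placing $b$ closes all these demands. Thus a successful round costs $O(n)$, plus $O(n)$ for each demand with a weak atom that it closes. There are at most $n$ successful rounds, and their total cost is $O(n(n+w))$. A rejecting round has $t\le\max(1,2w)$ and occurs at most once. ∎

**Proposition 2.** *Suppose we are given $k\ge1$ triples $(\mathcal F_j,l_j,i_j)$, each consisting of an AAF, a labelling and a reduction, with all arguments drawn from one set of size $n$. Suppose we are also given $p$ comparisons of the form $r(a)\le r(b)$ or $r(a)<r(b)$. In time $O(kn^2+pn)$ we can find a ranking that satisfies the comparisons and makes every $l_j$ complete in $(\mathcal F_j)_r^{i_j}$, or report that none exists.*

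*Proof.* Each comparison is a demand. We translate (C1)–(C3) for each triple.

Under Reductions 1–3, condition (C1) does not depend on the ranking, by (P3), and we test it directly. Under Reduction 4, it amounts to one strict demand $r(a)<r(b)$ for each attack $a\to b$ that it forbids.

For $a\in O$, condition (C2) is the disjunction over $b\in I$ of "$b$ defeats $a$". Each disjunct is always true, always false, or an atom with head $a$. The condition is therefore either trivially true or a demand. The same holds for (C3) and $a\in U$.

Altogether $N=O(kn^2+p)$ and $w\le kn+p$, and Proposition 1 applies. ∎

Call a ranking *normal* for $l=(I,O,U)$ if the members of $O$ are tied and lie strictly below all other arguments. A ranking that makes $l$ complete can be made normal by lowering $O$. This does not affect (C1) or (C3), and it preserves (C2) by (P1).

**Proposition 3.** *For every $i$, the problem $\mathcal{EX}^\sigma_i$ is decidable in time $O(n^2)$ under the complete, stable and grounded semantics.*

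*Proof.* The complete case is Proposition 2 with $k=1$ and $p=0$. A labelling is stable exactly when it is complete and $U=\emptyset$.

For the grounded case, compute a normal ranking $r$ that makes $l$ complete, and reject if there is none. We show that if any ranking $s$ makes $l$ grounded, then $r$ does. It then suffices to compute the grounded extension of $\mathcal F_r^i$.

Enumerate $I$ as $a_1,a_2,\dots$ so that, under $s$, each $a_j$ is defended by the arguments before it. Let $b$ defeat $a_j$ under $r$. Then $b\in O$, so $r(b)<r(a_j)$. By (P1), $b$ also defeats $a_j$ under $s$. Hence some $a_h$ with $h<j$ defeats $b$ under $s$. Since $r(a_h)>r(b)$, it does so under $r$ as well.

By induction, $I$ is contained in the grounded extension of $\mathcal F_r^i$. As $I$ is complete, the two are equal. ∎

### 3.2 Reductions 1 and 4: Ideal, preferred, semi-stable and stage semantics

These two reductions protect each level from all lower ones. Under the ideal semantics, this allows us to break ties until only isolated cycles remain.

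**Proposition 4.** *Let $i\in\{1,4\}$. Some ranking makes $l$ the ideal labelling of the reduct if and only if some ranking makes $l$ complete.*

*Proof.* The ideal labelling is complete, which gives one direction. For the other, choose a normal ranking that makes $l$ complete and has as many levels as possible.

Let $K$ be a level meeting $U$. Suppose that $Z\subseteq K\cap U$ is nonempty, and that each member of $Z$ has a defeater in $U$ lying in $Z$ or above $K$. We claim that $Z=K$.

Otherwise, raise $Z$ slightly, keeping it below the next level. The ranking remains normal and (C2) is unaffected. Condition (C1) persists under Reduction 1 by (P3), and under Reduction 4 because breaking ties creates no defeat. The only defeats lost go from $K\setminus Z$ to $Z$, so (C3) persists too. We have gained a level, a contradiction.

It follows that $K$ has one of two forms.

- **(a)** If some $a\in K\cap U$ has a higher defeater in $U$, then $K=\{a\}$.
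- **(b)** Otherwise, (C3) and (P2) give a directed cycle in $\mathcal F[K\cap U]$, possibly a self-attack. A shortest such cycle is induced, and by the claim it is all of $K$. Nothing outside $K$ defeats a member of $K$: condition (C1) excludes $I$, (P2) excludes all lower arguments, and higher members of $U$ are excluded by assumption.

Let $E$ be the ideal extension of the reduct. By (C1), normality and (P2), the members of $I$ are undefeated. Thus $I\subseteq E$, and $E\cap O=\emptyset$ by (C2). Suppose $E\cap U\ne\emptyset$. Choose $a\in E\cap U$ of maximum rank, and let $K$ be its level.

In case (a), $E$ must defeat the higher defeater of $a$ in $U$. By (C1) and (P2), this requires a member of $E\cap U$ above $a$, which is impossible.

In case (b), $E\cap K$ is admissible in the cycle $\mathcal F[K]$. Rotating it one step backwards gives an admissible set of the cycle that defeats $a$. That set is admissible in the whole reduct, because $K$ has no outside defeaters. It therefore lies in a preferred extension, and this extension cannot contain $a$. This contradicts $a\in E$.

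Hence $E=I$. ∎

For the lower bounds we use formulas
$$\Phi=\exists X\,\forall Y\,\neg\varphi(X,Y),$$
where $\varphi$ is in conjunctive normal form. Deciding their truth is $\Sigma_2^p$-complete [Stockmeyer 1976]. We regard clauses as sets of literals, and assume that $X$, $Y$ and the set of clauses are nonempty. The next definition lets us handle three semantics at once.

**Definition 4 (Encoding).** An AAF with distinguished arguments $h\ne q$ *encodes* $\Phi$ for Reduction $i$ if:

- **(E1)** when $\Phi$ is true, some reduct has no nonempty admissible set, and in that reduct $h$ defeats exactly $\mathcal A\setminus\{h,q\}$;
- **(E2)** when $\Phi$ is false, every reduct has a stable extension.

**Proposition 5.** *If encodings for Reduction $i$ can be built in polynomial time, then $\mathcal{EX}_i^\sigma$ is $\Sigma_2^p$-hard under the preferred, semi-stable and stage semantics.*

*Proof.* Use the labelling $(\emptyset,\emptyset,\mathcal A)$ for the first two semantics, and $(\{h\},\mathcal A\setminus\{h,q\},\{q\})$ for the third.

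Suppose $\Phi$ is true, and take the reduct from (E1). Its only admissible set is $\emptyset$, which is thus preferred and semi-stable. It has no stable extension, so the range $\mathcal A\setminus\{q\}$ of $\{h\}$ is maximal among conflict-free sets.

If $\Phi$ is false, every reduct has a nonempty admissible set with range $\mathcal A$. This rules out the proposed labelling in all three cases. ∎

**Proposition 6.** *In polynomial time we can build an AAF without self-attacks that encodes $\Phi$ for Reductions 1 and 4.*

*Proof.* A ranking can put any induced subframework on top, where it is shielded from everything else. The construction must therefore control all induced subframeworks.

**Step 1: Construction.** List as $P_1,\dots,P_g$ the following *blocks*: the set $\{x,\bar x\}$ for each $x\in X$, and the two sets $\{y\}$ and $\{\bar y\}$ for each $y\in Y$. Put $m=3g+2$. Define *layers* $L_0,\dots,L_m$ by $L_{3j+2}=P_j$ for $1\le j\le g$, and by $L_s=\{u_s\}$, with $u_s$ new, for every other $s$. Thus the blocks occupy positions $5,8,\dots,m$.

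Let $V$ be the union of the layers. Two distinct members of $V$ attack each other unless

- they lie in consecutive layers, or
- they are $u_0$ and $u_4$, or
- they are literals on different variables.

We add further arguments called *rules*. Each rule $\rho$ has a *scope* $D_\rho\subseteq V$ and a *guard* $G_\rho\subseteq V$, which are disjoint.

| Rule | Scope | Guard |
|---|---|---|
| $\rho_s$, for $2\le s\le m$ | $L_{s-2}\cup L_{s-1}$ | $L_s$ |
| $\rho_{m+1}$ | $L_{m-1}\cup L_m$ | $\{u_0\}$ |
| $\rho_*$ | $\{u_0,u_4\}$ | $\{u_1\}$ |
| $\rho_c$, for each clause $c$ | all literals not in $c$ | $\{u_0\}$ |

Distinct rules attack each other. A rule $\rho$ attacks all of $V\setminus G_\rho$ and is attacked by all of $V\setminus D_\rho$. We take $h=\rho_2$ and $q=u_2$.

Let $W\subseteq V$ and let $Q$ be a set of rules. Then $\mathcal F[W\cup Q]$ has no nonempty admissible set if and only if:

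- **(i)** the guard of every rule in $Q$ meets $W$; and
- **(ii)** every nonempty conflict-free $S\subseteq W$ lies in the scope of a rule in $Q$.

Indeed, a rule $\rho$ is in conflict with every other argument, and $\{\rho\}$ is admissible exactly when $G_\rho\cap W=\emptyset$. A nonempty conflict-free $S\subseteq W$ counterattacks all its attackers in $W$. If $S\subseteq D_\rho$, then $\rho$ attacks $S$ and is not attacked back. If $S\not\subseteq D_\rho$, then $S$ attacks $\rho$.

**Step 2: Proof of (E1).** Let the assignment $\alpha$ to $X$ witness $\Phi$. Obtain $W$ from $V$ by removing the $X$-literals that are false under $\alpha$, and let $Q$ contain all rules. Every layer meets $W$, so (i) holds.

For (ii), observe that the members of $V\setminus\{u_s\}$ not in conflict with $u_s$ are pairwise in conflict. A conflict-free subset of $V$ containing some $u_s$ therefore has at most two elements. It lies in two consecutive layers or in $\{u_0,u_4\}$, and hence in a scope. A conflict-free set of literals from $W$ extends to a total assignment agreeing with $\alpha$. That assignment falsifies some clause $c$, so the set lies in the scope of $\rho_c$.

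Give rank 1 to $T=W\cup Q$ and rank 0 to the removed literals. If $S$ is admissible in the reduct, then $S\cap T$ is admissible in $\mathcal F[T]$ by (P2), and is therefore empty. A removed literal is defeated by its complement, which can only be defeated from $T$. Hence $S=\emptyset$. By (P2), $h$ defeats every argument except itself and $q$.

**Step 3: If $\Phi$ is false, every nonempty induced subframework has a nonempty admissible set.** Suppose instead that $W\cup Q\neq\emptyset$ satisfies (i) and (ii). Then $W\ne\emptyset$, and

> $(*)$ every nonempty conflict-free subset of $W$ lies in the scope of a rule whose guard meets $W$.

Let $J=\{s:W\cap L_s\ne\emptyset\}$. A pair with one element from each of $L_{s-2}$ and $L_{s-1}$ is conflict-free and lies only in the scope of $\rho_s$. Consequently
$$s-2,\ s-1\in J\ \Longrightarrow\ s\in J\qquad(2\le s\le m).\tag{1}$$

We first show that $0\in J$. Suppose not, and apply $(*)$ to a singleton in $W\cap L_t$, where $t=\max J$. Apart from $\rho_*$, every rule whose scope contains this singleton has as its guard either $\{u_0\}$ or a layer beyond $L_t$. So the rule is $\rho_*$, which gives $t=4$ and $1\in J$. Applying $(*)$ to $\{u_1\}$ gives $2\in J$ or $3\in J$, and by (1) we have $3\in J$ in either case. Then (1) gives $5\in J$, a contradiction.

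We next show that $1\in J$. Suppose not. Applying $(*)$ to $\{u_0\}$ gives $2\in J$. Applying it to $\{u_2\}$ gives $3\in J$ or $4\in J$, and by (1) we have $4\in J$ in either case. The conflict-free set $\{u_0,u_4\}$ lies only in the scope of $\rho_*$, so $1\in J$, a contradiction.

By (1), $W$ meets every layer. It thus contains all $Y$-literals, and all true literals of some assignment $\alpha$ to $X$. Since $\Phi$ is false, $\alpha$ extends to a model of $\varphi$. The true literals of this model form a conflict-free subset of $W$. This set meets every clause, so it lies in the scope of no $\rho_c$. It meets at least two blocks, so it lies in no other scope. This contradicts $(*)$.

**Step 4: Proof of (E2).** We use the semikernel argument of Neumann-Lara [1971]. Let $\Phi$ be false and let $\mathcal G$ be a reduct. We show by induction on $|B|$ that each $\mathcal G[B]$ has a stable extension. The case $B=\emptyset$ is trivial.

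Otherwise, let $T$ consist of the highest-ranked members of $B$. By Step 3, $\mathcal F[T]$ has a nonempty admissible set $S$, and by (P2) it is admissible in $\mathcal G[B]$. Let $S'$ be a stable extension of $\mathcal G[B\setminus(S\cup S^+)]$, where $S^+$ is taken in $\mathcal G$. All defeaters of $S$ in $B$ lie in $S^+$. Hence $S\cup S'$ is conflict-free, and it is stable in $\mathcal G[B]$. ∎

### 3.3 Reductions 2 and 3: Ideal, preferred, semi-stable and stage semantics

These reductions retain every one-way attack. We can therefore adapt the standard translation of satisfiability [Dimopoulos and Torres 1996], using mutual attacks only for the variables that the ranking should control.

**Proposition 7.** *Let $i\in\{2,3\}$. In polynomial time we can build an AAF without self-attacks that encodes $\Phi$ for Reduction $i$. Moreover, $\mathcal{EX}^\sigma_i$ is $\Sigma_2^p$-hard under the ideal semantics, even without self-attacks.*

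*Proof.* The arguments of $\mathcal F$ are $h$, $q$, the clauses, the literals, and a copy $\ell'$ of each $Y$-literal $\ell$. The attacks are:

- $x\leftrightarrow\bar x$, for $x\in X$;
- $y\to\bar y\to y'\to\bar y'\to y$, for $y\in Y$;
- $c\to q$ for each clause $c$, and $\ell\to c$ for each $\ell\in c$;
- $q\to h$, and an attack from $h$ to every argument other than $h$ and $q$.

For the ideal semantics, obtain $\widehat{\mathcal F}$ by adding arguments $h',q'$ and attacks $h\to q'\to h'\to q$. Let $\hat l$ label $h$ and $h'$ **in**, and everything else **out**.

*Suppose $\Phi$ is true*, with witness $\alpha$. Give rank 0 to the $X$-literals that are false under $\alpha$, and rank 1 to all other arguments. In either framework, the reduction makes only the following changes. A false $X$-literal no longer defeats its complement, and under Reduction 3 it is also defeated by the clauses containing it.

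Suppose an admissible set $S$ contains $q$. Then $h\notin S$. A false $X$-literal is defeated by its complement, whose only defeater is $h$, so no such literal is in $S$. Each clause defeats $q$ and must be defeated by $S$, necessarily through one of its literals. The literals in $S$ are consistent, so they extend to a model of $\varphi$ agreeing with $\alpha$. This is impossible.

Thus no admissible set contains $q$. Since $q$ is the only defeater of $h$, no admissible set contains an argument defeated by $h$ either. In the reduct of $\mathcal F$, the only remaining nonempty candidate is $\{h\}$, which does not defend itself against $q$. This proves (E1).

In the reduct of $\widehat{\mathcal F}$, every admissible set is contained in $\{h,h'\}$, which is stable. It is therefore the only preferred extension, and $\hat l$ is the ideal labelling.

*Suppose $\Phi$ is false*, and let $r$ be any ranking. Choose an assignment to $X$ under which each true literal ranks at least as high as its complement, and extend it to a model of $\varphi$. Let $S$ consist of $q$, the true literals, and the copies of the true $Y$-literals.

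The set $S$ is conflict-free in the reduct by (P3). It defeats the false $X$-literals by the choice of assignment, and every other argument outside $S$ through a one-way attack. Thus $S$ is stable in $\mathcal F_r^i$, proving (E2). Likewise $S\cup\{q'\}$ is stable, and hence preferred, in $\widehat{\mathcal F}^i_r$. It omits $h$, so $\hat l$ is not the ideal labelling. ∎

### 3.4 All four reductions: CF2 semantics

The source of hardness under CF2 is the following reachability requirement.

**Proposition 8.** *Let $E$ be a CF2 extension, and let $u\notin E\cup E^+$ be an argument that does not attack itself. Then there is a directed path from $E$ to $u$.*

*Proof.* We use induction on the number of arguments. If the framework is strongly connected, then $E$ is a maximal conflict-free set. It is nonempty because $\{u\}$ is conflict-free, and the path exists. Otherwise, let $K$ be the strongly connected component of $u$. Apply the induction hypothesis to the extension $E\cap K$ of $\mathcal F[K\setminus(E\setminus K)^+]$, a smaller framework that contains $u$. ∎

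**Proposition 9.** *For every $i$, the problem $\mathcal{EX}_i^\sigma$ is NP-hard under CF2 when self-attacks are allowed.*

*Proof.* We reduce from monotone satisfiability, in which each clause has only positive or only negative literals. This problem is NP-complete [Garey and Johnson 1979]. We may assume that all clauses are nonempty and that both kinds occur.

Let $X$ be the set of variables. Below, $c$ ranges over positive clauses and $d$ over negative clauses, both viewed as sets of variables. The arguments and their labels are
$$I=\{a,b\}\cup X,\qquad O=\{a',b'\}\cup\{o_c\}_c,\qquad U=\{v_c\}_c\cup\{u_d\}_d\cup\{z_{d,x}\}_{d,\,x\in d}.$$
Each $z_{d,x}$ attacks itself. The other mutual attacks are
$$a\leftrightarrow a',\qquad a'\leftrightarrow z_{d,x}\leftrightarrow x\quad(x\in d),\qquad x\leftrightarrow o_c\quad(x\in c),\qquad o_c\leftrightarrow v_c\leftrightarrow a.$$
The one-way attacks are
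$$z_{d,x}\to u_d\to a,\qquad v_c\to b\to b'\to o_c.$$

*Suppose $r$ makes $(I,O,U)$ a CF2 labelling.* No member of $I$ defeats a member of $U$, so $r(z_{d,x})>r(x)$ and $r(v_c)>r(a)$. The only neighbour of $a'$ in $I$ is $a$, so $r(a)\ge r(a')$. Set $x$ to true exactly when $r(x)>r(a)$.

Consider a positive clause $c$. Some $x\in c$ defeats $o_c$. By Proposition 8, $v_c$ has a defeater, and its only neighbour outside $I$ is $o_c$. Hence
$$r(x)\ge r(o_c)\ge r(v_c)>r(a),$$
and $c$ is satisfied.

Consider a negative clause $d$. By Proposition 8, a path of defeats from $I$ enters the set $\{u_d\}\cup\{z_{d,x}:x\in d\}$. It cannot enter directly from $I$, so it enters through a defeat from $a'$ to some $z_{d,x}$. Hence
$$r(x)<r(z_{d,x})\le r(a')\le r(a),$$
and $d$ is satisfied.

*Conversely, take a satisfying assignment.* We may assume that every true variable occurs in a positive clause, since the others can be set to false. Use the following ranking.

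| Rank | Arguments |
|---|---|
| 3 | $z_{d,x}$ with $x$ true |
| 2 | $b$, $b'$, all $o_c$ and $v_c$, and the true variables |
| 1 | $a$, $a'$, all $u_d$, and $z_{d,x}$ with $x$ false |
| 0 | the false variables |

No one-way attack goes upwards. All four reducts therefore consist of exactly those attacks that do not go upwards.

Level 2 is strongly connected, through the cycles $b\to b'\to o_c\to v_c\to b$ and the mutual attacks $x\leftrightarrow o_c$. Level 1 is strongly connected through the cycles $a\to a'\to z_{d,x}\to u_d\to a$, because every negative clause has a false variable. Every other argument forms a component by itself.

Since every positive clause has a true variable, the arguments defeated by $I$ are exactly those in $O$. All defeats from $I$ stay within a component, so the CF2 recursion deletes nothing. It remains to check that $I$ is maximal conflict-free in each component. Each member of $O$ is defeated by $I$ within its component, each $v_c$ defeats $b$, each $u_d$ defeats $a$, and each $z_{d,x}$ defeats itself. No argument can be added, so $(I,O,U)$ is a CF2 labelling. ∎

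We can now state the classification.

**Theorem 1.** *For finite AAFs and rankings with ties allowed, $\mathcal{EX}^\sigma_i$ is:*

1. *decidable in time $O(n^2)$ under the complete, stable and grounded semantics for every $i$, and under the ideal semantics for $i\in\{1,4\}$;*
2. *NP-complete under CF2 for every $i$, with self-attacks allowed;*
3. *$\Sigma_2^p$-complete under the preferred, semi-stable and stage semantics for every $i$, and under the ideal semantics for $i\in\{2,3\}$, even without self-attacks.*

*Proof.* Item 1 follows from Propositions 3 and 4. Hardness follows from Proposition 9 for item 2, and from Propositions 5–7 for item 3. For membership, guess a ranking with values in $\{1,\dots,n\}$ and verify the labelling in the reduct. Verification takes polynomial time for CF2, and polynomial time with an NP oracle for the semantics in item 3. ∎

## 4 Related and Future Work

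The closest work is that of Zaninotto et al. [2026], who formulated the problem and solved it for one labelling under the complete semantics. Our demands generalise the ranking conditions they give for Reduction 4, and the idea of placing the **out** arguments lowest also comes from their proofs. Mahesar et al. [2024] enumerate preferences of three restricted kinds for a given conflict-free set under the grounded, preferred and stable semantics. Their subject is the generation and checking of such preferences, whereas ours is the complexity of existence.

Value-based argumentation raises similar questions. Bench-Capon et al. [2007] study which orderings of values make a given position acceptable. Airiau et al. [2017] ask whether observed defeat graphs can be explained by preferences over values. Sadowski and Chudziak [2026] ask whether an audience can reproduce a whole family of extensions, and give upper bounds of NP for the grounded semantics and $\Sigma_3^p$ for the preferred semantics. In our setting, one labelling is prescribed and the defeat graph is unknown.

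Second-level complexity is also known for two related verification problems. Bernreiter et al. [2022] study the same four reductions in claim-augmented frameworks, with the preferences given as input. Baumeister et al. [2018] show that possible verification of preferred extensions in incomplete frameworks is $\Sigma_2^p$-complete. Their instances specify which parts of the graph are uncertain, while a ranking may act anywhere. This is why Proposition 6 has to control every induced subframework. The property that all of them have a stable extension is, after reversing arcs, the graph-theoretic notion of kernel-perfection [Neumann-Lara 1971; Andres and Hochstättler 2015].

Several questions remain. We do not know whether the CF2 problem stays NP-hard without self-attacks, or whether Reduction 4 admits a linear-time algorithm on sparse frameworks under the complete semantics. Our arguments for the grounded and ideal semantics modify the ranking, so they do not extend directly to known comparisons.

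## 5 Conclusions

Under the complete semantics, the inverse problem takes quadratic time for all four reductions, and it remains polynomial with any number of labellings and known comparisons. For a single labelling, quadratic time also suffices under the stable and grounded semantics. The problem is NP-complete under CF2 and $\Sigma_2^p$-complete under the preferred, semi-stable and stage semantics. Among the eight semantics studied, only the ideal semantics has a classification that depends on the reduction.

## References

- S. Airiau, E. Bonzon, U. Endriss, N. Maudet and J. Rossit (2017). Rationalisation of profiles of abstract argumentation frameworks: Characterisation and complexity. *JAIR* 60.
- L. Amgoud and C. Cayrol (2002). Inferring from inconsistency in preference-based argumentation frameworks. *Journal of Automated Reasoning* 29.
- L. Amgoud and S. Vesic (2014). Rich preference-based argumentation frameworks. *International Journal of Approximate Reasoning* 55.
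- S. D. Andres and W. Hochstättler (2015). Perfect digraphs. *Journal of Graph Theory* 79.
- P. Baroni, M. Caminada and M. Giacomin (2011). An introduction to argumentation semantics. *Knowledge Engineering Review* 26.
- D. Baumeister, D. Neugebauer, J. Rothe and H. Schadrack (2018). Verification in incomplete argumentation frameworks. *Artificial Intelligence* 264.
- T. Bench-Capon, S. Doutre and P. E. Dunne (2007). Audiences in argumentation frameworks. *Artificial Intelligence* 171.
- M. Bernreiter, W. Dvořák, A. Rapberger and S. Woltran (2022). The effect of preferences in abstract argumentation under a claim-centric view. arXiv:2204.13305.
- M. Bodirsky and J. Kára (2010). The complexity of temporal constraint satisfaction problems. *Journal of the ACM* 57.
- K. Chatterjee and M. Henzinger (2012). An $O(n^2)$ time algorithm for alternating Büchi games. *SODA*. arXiv:1109.5018.
- Y. Dimopoulos and A. Torres (1996). Graph theoretical structures in logic programs and default theories. *Theoretical Computer Science* 170.
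- P. M. Dung (1995). On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. *Artificial Intelligence* 77.
- P. E. Dunne (2009). The computational complexity of ideal semantics. *Artificial Intelligence* 173.
- W. Dvořák and P. E. Dunne (2018). Computational problems in formal argumentation and their complexity. In *Handbook of Formal Argumentation*. College Publications.
- M. R. Garey and D. S. Johnson (1979). *Computers and Intractability*. Freeman.
- S. Kaci, L. van der Torre and S. Villata (2018). Preference in abstract argumentation. *COMMA*.
- Q. Mahesar, N. Oren and W. W. Vasconcelos (2024). An extension-based approach for computing and verifying preferences in abstract argumentation. arXiv:2403.17653.
- R. H. Möhring, M. Skutella and F. Stork (2004). Scheduling with AND/OR precedence constraints. *SIAM Journal on Computing* 33.
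- V. Neumann-Lara (1971). Seminúcleos de una digráfica. *Anales del Instituto de Matemáticas, UNAM* 11.
- A. Sadowski and J. A. Chudziak (2026). From contexts to values: Context-dependent defeat in abstract argumentation. arXiv:2608.15536.
- L. J. Stockmeyer (1976). The polynomial-time hierarchy. *Theoretical Computer Science* 3.
- A. Zaninotto, B. Yun, N. Oren and S. Vesic (2026). On the existence of an inverse solution for preference-based reductions in argumentation. arXiv:2604.22958.
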